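# A SHORT PROOF OF YAKUBOVICH'S THEOREM ON ADAPTIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakubovich's theorem on the existence of an intelligent "simplest robot" is proved under his conditions (I)–(IV), taken in the form in which his proof uses them. The robot remembers its errors and chooses its control far from them. The errors are then uniformly separated points of a bounded set, so there are finitely many.

A robot is called intelligent in a class of problems if, in each problem of the class, it eventually stops learning and achieves its target at every later step. Theorem 1 of V. A. Yakubovich's note [1] asserts that such a robot exists under four conditions. Roughly, some unknown smooth feedback must achieve the target with a margin, and the robot must be able to measure its errors. The proof in [1] approximates all the unknown feedbacks by one finite-dimensional linear family. It then solves an infinite system of inequalities for the coefficients, using a finite convergence theorem from [2, 3]. (For the later development of this method, see [4, 5].) The proof below needs neither the approximation nor the convergence theorem. It rests on two facts about Euclidean space: a compact set is at positive distance from a closed set disjoint from it, and a bounded set contains no infinite uniformly separated subset. The sources of the ideas are indicated after the proof.

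**1°.** We recall the setting of [1]. At the moments $t=0,1,2,\dots$, the coordinates $x_t$ of the robot, the environment $s_t$, the sensor $\sigma_t$ and the control $u_t$ are related by

$$\sigma_t=\sigma(x_t,s_t),\qquad x_{t+1}=X(x_t,u_t),\qquad s_{t+1}=S(x_t,s_t).$$

The set of possible values of a variable $z$ is written $\{z\}$. The *target condition* at the moment $t+1$ requires that $F(x_{t+1},s_{t+1})>0$ if $\mu(x_t,s_t)=1$; here $F$ is real-valued and $\mu$ equals 0 or 1. The functions $\sigma,X,S,F,\mu$ and the initial values $x_0,s_0$ may depend on an unknown parameter $\xi\in\mathfrak M$.

The designer chooses a set $\{\tau\}$ of *tactics*, an initial tactic $\tau_0$, and the *brain equations*

$$u_t=U(\sigma_t,\tau_t),\qquad \tau_{t+1}=T(\sigma_t,\sigma_{t+1},\tau_t),$$

all independently of $\xi$. The robot is *intelligent in the class* $\mathfrak M$ if for each $\xi\in\mathfrak M$, from some moment on, the target condition holds and $\tau_t$ is constant.

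**2°. The "eye–hand" robot.** This example from [1] illustrates the conditions that follow. The end of a planar arm of known dimensions has to land within $\varepsilon$ of the next position of a moving target, whose law of motion is unknown. Take as a new control the point $v_t\in\mathbb R^2$ to which the end of the arm is sent, and let $\varphi_t^1,\varphi_t^2$ be the next coordinates of the target. It is enough that $|v_t^j-\varphi_t^j|<\varepsilon/\sqrt2$ for $j=1,2$. The numbers $\varphi_t^j$ do not depend on $v_t$, and the eye sees them one step after $v_t$ has been chosen.

**3°.** In the general case, let $\{\sigma\}$ be a compact subset of $\mathbb R^n$. All norms and distances are Euclidean. The conditions are as follows.

(I). There is a new control $v$, ranging over a bounded set $\{v\}\subset\mathbb R^q$, with $u=u(v)$, such that the target condition at the moment $t+1$ follows from

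$$|(c_j,v_t)-\varphi_t^j|<\varepsilon_j,\qquad j=1,\dots,k. \tag{1}$$

Here the vectors $c_j$ and the numbers $\varepsilon_j$ are known, and $\varphi_t^j=\varphi_j(x_t,x_{t+1},s_t,s_{t+1},\xi)$. (The linear independence of the $c_j$, assumed in [1], will not be needed.)

(II). There are numbers $\varepsilon_j^*<\varepsilon_j$ and an *ideal control* $V(\sigma,\xi)\in\{v\}$ such that the quantities $\varphi_t^j$ in (1) always satisfy

$$|(c_j,V(\sigma_t,\xi))-\varphi_t^j|<\varepsilon_j^*,\qquad j=1,\dots,k.$$

(III). For every control, $\varphi_t^j=\Phi_j(v_t,\sigma_t,\sigma_{t+1})$, with known functions $\Phi_j$.

(IV). The function $V$ is differentiable in $\sigma$, and it is bounded together with its derivatives $\partial V/\partial\sigma_i$, uniformly in $\sigma\in\{\sigma\}$ and $\xi\in\mathfrak M$.

From (IV) we use only that $V(\cdot,\xi)$ is continuous for each $\xi$. Condition (II) is stated in the form used in the proof in [1], where $\varphi_t^j$ comes from the control actually applied. Its wording in [1] mentions only steps with $v_t=V(\sigma_t,\xi)$. The two forms coincide when $\varphi_t^j$ does not depend on $v_t$, as in 2°. If (II) were required only at those steps, the theorem would be false.\*

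**Theorem 1** (Yakubovich [1]). *Under conditions (I)–(IV) there exist brain equations that make the robot intelligent in the class $\mathfrak M$.*

**Proof.** Put $Z=\{\sigma\}\times\{v\}$ and $z_t=(\sigma_t,v_t)$. Call the moment $t$ an *error* if at least one of the inequalities (1) fails. The tactics will be the finite subsets of $Z$, with $\tau_0=\varnothing$.\*\* For each $\sigma$ and $\tau$, fix a control $v=v(\sigma,\tau)\in\{v\}$ such that

$$\operatorname{dist}\big((\sigma,v),\tau\big)\ \ge\ \tfrac12\sup_{w\in\{v\}}\operatorname{dist}\big((\sigma,w),\tau\big); \tag{2}$$

if $\tau$ is empty, take any control. Define

$$v_t=v(\sigma_t,\tau_t),\qquad u_t=u(v_t),\qquad
\tau_{t+1}=\begin{cases}\tau_t\cup\{z_t\}&\text{if $t$ is an error,}\\ \tau_t&\text{otherwise.}\end{cases} \tag{3}$$

By (III), the values $\sigma_t,\sigma_{t+1},\tau_t$ determine whether $t$ is an error, so (3) are brain equations.

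Fix $\xi\in\mathfrak M$, and choose $\rho>0$ with $\varepsilon_j^*+\rho|c_j|\le\varepsilon_j$ for all $j$. By (II), the inequalities (1) hold whenever $|v_t-V(\sigma_t,\xi)|<\rho$. Hence every $\tau_t$ is contained in

$$B=\{(\sigma,v)\in\{\sigma\}\times\mathbb R^q:\ |v-V(\sigma,\xi)|\ge\rho\}.$$

Since $V(\cdot,\xi)$ is continuous, its graph is compact and $B$ is closed. These sets are disjoint, so the distance $\delta$ between them is positive.

Taking $w=V(\sigma_t,\xi)$ in (2), we get $\operatorname{dist}(z_t,\tau_t)\ge\delta/2$ whenever $\tau_t\ne\varnothing$. Thus the points $z_t$ belonging to different errors are at least $\delta/2$ apart. As $Z$ is bounded, there are finitely many errors. From some moment on, therefore, the tactic is constant by (3) and the target condition holds by (I). ∎

The brain (3) uses only the success or failure of (1), and its controls always belong to $\{v\}$. Its construction requires no knowledge of the margins $\varepsilon_j-\varepsilon_j^*$ or of the bounds in (IV).

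Counting errors by their mutual separation is a known device. The closest argument known to us shows that the nearest neighbor rule makes finitely many mistakes on positively separated classes in a totally bounded space ([6]; see [7], Section 2). There the correct answer is revealed after each step, whereas here the ideal control need never be revealed and only failed controls are stored. In adaptive control, mistakes are bounded by a packing number of a compact set of model parameters in [8], Theorem 2.10. The choice (2) is a form of farthest-point selection [9]. Discarding whatever has failed is the principle of identification by enumeration [10] and of switching and unfalsified control [11, 12]. Applied to whole control laws, this principle requires an approximating family of laws; we avoid that step by applying it to single pairs $(\sigma,v)$. We have not found the rule (2), (3) used for Yakubovich's theorem elsewhere.

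**4°.** For a Lipschitz ideal control, the same proof bounds the number of errors.

**Theorem 2.** *Let (I)–(IV) hold, let $Z$ lie in a ball of radius $R$, and let $\rho$ be chosen as above. Suppose that $|V(\sigma,\xi)-V(\sigma',\xi)|\le L|\sigma-\sigma'|$ for all $\sigma,\sigma'\in\{\sigma\}$ and $\xi\in\mathfrak M$. Then the brain (3), started from $\tau_0=\varnothing$, makes at most*

$$\Big(1+\frac{4R\sqrt{1+L^2}}{\rho}\Big)^{n+q}$$

*errors. The same number bounds the violations of the target condition and the number of points in the tactic.*

**Proof.** For $(\sigma,v)\in B$ and $\sigma'\in\{\sigma\}$ we have

$$\rho\le|v-V(\sigma',\xi)|+L|\sigma-\sigma'|\le\sqrt{1+L^2}\,\big|(\sigma,v)-(\sigma',V(\sigma',\xi))\big|.$$

Hence $\delta\ge\rho/\sqrt{1+L^2}$. The open balls of radius $\delta/4$ about the error points are disjoint and lie in a ball of radius $R+\delta/4$. Comparing volumes, we find that there are at most $(1+4R/\delta)^{n+q}$ of them. ∎

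We do not claim that (3) learns faster, or is cheaper to compute, than the algorithms of [1]. Theorem 2 of [1], which concerns one particular linear algorithm, is not considered here.

## CITED LITERATURE

1. V. A. Yakubovich, *Dokl. Akad. Nauk SSSR*, **182**, No. 3, 518–521 (1968).
2. V. A. Yakubovich, *Dokl. Akad. Nauk SSSR*, **166**, No. 6 (1966).
3. V. A. Yakubovich, in: *Self-adjusting Systems*, Nauka, 1967.
4. A. M. Annaswamy, A. L. Fradkov, *A historical perspective of adaptive control and learning*, arXiv:2108.11336 (2021).
5. A. S. Matveev, A. L. Fradkov, A. I. Shepelyavyi, *Vestnik St. Petersburg Univ. Math. Mech. Astron.*, **10**, No. 4, 665–685 (2023).
6. S. R. Kulkarni, S. E. Posner, *IEEE Trans. Inform. Theory*, **41**, No. 4 (1995).
7. S. Dasgupta, G. So, *Online consistency of the nearest neighbor rule*, arXiv:2410.23644 (2024).
8. D. Ho, H. M. Le, J. C. Doyle, Y. Yue, *Online robust control of nonlinear systems with large uncertainty*, arXiv:2103.11055 (2021).
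9. T. F. Gonzalez, *Theoret. Comput. Sci.*, **38** (1985).
10. E. M. Gold, *Information and Control*, **10**, No. 5 (1967).
11. B. Mårtensson, *Systems Control Lett.*, **6**, No. 2 (1985).
12. M. G. Safonov, T.-C. Tsao, *IEEE Trans. Automat. Control*, **42**, No. 6 (1997).

---

\* Let $\mathfrak M=\{v\}=[0,1]$, $u=v$, $\sigma=x\in\{0,1\}$ and $x_0=1$, with a constant environment. Put $x_{t+1}=0$ if $v_t=\xi$, and $x_{t+1}=1$ otherwise. The target condition is $x_{t+1}=0$. Take $k=c_1=\varepsilon_1=1$, and let $\varphi_t^1$ equal $\xi$ (that is, $v_t$) if $x_{t+1}=0$, and 3 otherwise. With $V=\xi$, conditions (I), (III), (IV) hold, and the left side of (1) vanishes when $v_t=V$. But any brain that receives the sensor values $1,1,\dots$ produces a sequence of controls independent of $\xi$. For $\xi$ outside this countable sequence, the target condition is never met.

\*\* A small change allows an arbitrary initial tactic. Let the tactic be a finite list $z^1,\dots,z^\ell$ of points of $Z$, append each error point to it, and use in (2) only the entries with index greater than $\ell/2$. Suppose that the initial length is $\ell_0$ and that the length reaches $2m$, where $m>2\ell_0$. When $z^i$ with $m<i\le2m$ was chosen, all the entries in use had index greater than $\ell_0$, so they lay in $B$; and they included $z^{m+1},\dots,z^{i-1}$. As in the proof, $z^{m+1},\dots,z^{2m}$ are then pairwise at least $\delta/2$ apart. This bounds $m$, so again there are finitely many errors.
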